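# The Cost of the Monte Carlo Evaluation of Lowest Energy Levels and Functional Integrals under Bounded Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known Schrödinger operator, with continuous potential bounded from below, is perturbed by an unknown potential with values in $[0,B]$. Algorithms are charged only for evaluations of the perturbation. The worst-case randomized cost of finding the lowest energy level within $\varepsilon\le\delta B/4$ is shown to lie between the values at $(1-\delta)B$ and $(1+\delta)B$ of one variational quantity, up to factors depending only on $\delta$ and $\varepsilon/B$. The upper bound is attained by branching multi-step estimators. For the $d$-dimensional harmonic oscillator of frequency $a$, the logarithm of the cost is asymptotic to $d\log(1+2B/(ad))$ when this number tends to infinity and $\varepsilon/B$ tends to zero slowly enough. For time-dependent perturbations of harmonic and Brownian bridges over times at least $1/B$, nonnegative unbiased estimators of the functional integral are constructed. At small relative error their cost is optimal up to a universal factor and power.

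## 1. INTRODUCTION

Functional integrals represent the Green's functions of quantum systems, and their decay in time gives the lowest energy level. Wagner [24, 25] showed that they can be estimated without discretization error from finitely many values of the potential. He singled out variance reduction as the main remaining problem. The difficulty is greatest on long time intervals, where the relative variance of his estimators in general grows exponentially.

This paper investigates how far the reduction can go, by comparing multi-step estimators with all other randomized algorithms.

The integrals in question are

$$I_c=E\exp\Big(\int_0^T c(s,w(s))\,ds\Big),\qquad c=c_0-V,\quad 0\le V\le B, \tag{1.1}$$

where $w$ is a Brownian bridge in $R^d$ with given end points. As in [25], the system described by $c_0$ is regarded as solved. The perturbation $V$ is an arbitrary Borel function with values in $[0,B]$.

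An *algorithm* evaluates $V$ at points chosen adaptively and at random, and returns a number. It must reach a prescribed accuracy with probability at least $2/3$ for every $V$. Its *cost* is the supremum over $V$ of the expected number of evaluations. Operations involving only $c_0$ are not counted. We study two problems:

— the energy problem: for time-independent $c$, to find the lowest energy level of $-\Delta/2-c$ within $\varepsilon$;

— the integration problem: to find $I_c$ with relative error $\varepsilon$.

Wagner's estimators are now known as Poisson estimators [3], and they have been combined with resampling in [10]. Resampling gives a relative variance linear in time under uniform mixing conditions [8] or Lyapunov conditions [26] (cf. also [27]). The constants in these conditions typically deteriorate with the dimension. Logarithmic Sobolev inequalities and hyperboundedness have been used for sequential samplers whose dynamics preserve the current target [9, 21]. The complexity results [16, 20] for Feynman–Kac integrals concern the order in $\varepsilon$ for fixed $d$ and $T$.

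Branching walks have been used for the energy problem since [15]. Bravyi [5] analysed them under the hypothesis that a multiple of the trial function dominates the unknown ground state pointwise. For quantum algorithms, overlap with the ground state suffices, and the worst-case dependence on it is known [14, 22]. Classically, even the dependence on $d$ for a particle in a box was posed as an open problem in [19].

Our main result is that an overlap also governs the classical cost, for each reference system separately. It is the overlap with *all nonnegative states of low energy*. A branching estimator achieves the resulting bound, and no algorithm does substantially better, in the sense made precise in Theorem 2.1.

Section 2 presents the ideas and the three theorems, and Section 3 gives examples. The theorems on the energy problem are proved in Section 4. Section 5 constructs the estimators for the integration problem and proves the third theorem. Section 6 discusses limitations and open questions.

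## 2. BRANCHING MULTI-STEP ESTIMATORS; BASIC IDEAS AND RESULTS

The results on the energy problem rest on three ideas:

— every algorithm defines a trial function, namely the square root of the density of its evaluation points, and this function must overlap every nonnegative state of low energy;

— such overlap forces the ratio of the unknown ground state to the trial function to have a moment of order greater than two;

— this moment is enough to keep a population of branching walkers alive.

The letter $C$ denotes universal constants, which may change from line to line.

All our estimators are built from the following one-step estimator. Given $(s,x)$ and $(t,y)$, let $X$ be the bridge between them of the Markov process associated with $c_0$ [25, Theorem 2.1]. Let $(s_i)$ be an independent Poisson process of rate $B$ on $[s,t]$, and put

$$\xi=\prod_i\big(1-V(s_i,X_{s_i})/B\big). \tag{2.1}$$

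This is the estimator (3.8) of [25] with rate $B$ and shift $-B$. It satisfies $0\le\xi\le1$ and $E\xi=E\exp(-\int_s^tV(u,X_u)\,du)$, and it uses $B(t-s)$ evaluations on average.

For the energy problem, let $\Omega\subset R^d$ be open and connected, and let $c_0$ be continuous on $\Omega$ and bounded from above. Let $H_0=-\Delta/2-c_0$ with Dirichlet conditions, shifted by a constant so that its spectrum begins at $0$. The operators $e^{-tH_0}$ have continuous, symmetric, positive kernels $p_t(x,y)$. Write $\mathcal E$ for the quadratic form of $H_0$, and

$$\lambda(V)=\inf\operatorname{spec}(H_0+V)\in[0,B].$$

Let $\operatorname{comp}(B,\varepsilon)$ be the infimum of the costs of algorithms that find $\lambda(V)$ within $\varepsilon$.

A *state* is a nonnegative function of norm one in $L^2(\Omega)$. For a state $\varphi$ and $b>0$, define

$$\kappa_\varphi(b)=\sup\{\langle g,\varphi\rangle^{-2}:\ g\text{ a state},\ \mathcal E(g)\le b\},\qquad \kappa(b)=\inf_\varphi\kappa_\varphi(b). \tag{2.2}$$

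The number $\kappa(b)\in[1,\infty]$ depends only on the reference system.

Suppose that $\varphi$ is a state, bounded away from zero on compact sets, such that

$$e^{-tH_0}\varphi\le e^{Bt}\varphi,\qquad t>0. \tag{2.3}$$

The *branching walk at level* $\lambda'\in[0,B]$ is defined as follows. A walker at $x$ is replaced by a Poisson number of independent trials, with mean $e^{1+\lambda'/B}$. Each trial draws $y$ from the subprobability density $e^{-1}p_{1/B}(x,y)\varphi(y)/\varphi(x)$, and is discarded with the missing probability. It then computes $\xi$ for a step of length $1/B$ from $x$ to $y$, and leaves a child at $y$ with probability $\xi$.

As in [5], we compare $\lambda(V)$ with $\lambda'$ by observing whether the population dies out.

**THEOREM 2.1.** *For every $H_0$ as above, $0<\delta\le1$, and $0<\varepsilon\le B$,*

$$\operatorname{comp}(B,\varepsilon)\le\kappa\big((1+\delta)B\big)\Big(\frac{CB}{\delta^3\varepsilon}\Big)^{2/\sqrt\delta}. \tag{2.4}$$

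*This bound is achieved by branching walks with a trial function independent of $V$. If $\delta<1$ and $\varepsilon\le\delta B/4$, then also*

$$\operatorname{comp}(B,\varepsilon)\ge\frac{\delta^2}{16}\,\kappa\big((1-\delta)B\big). \tag{2.5}$$

No spectral gap or mixing condition is assumed, and the dimension enters only through $\kappa$. The choice $\delta=1$ gives the Monte Carlo rate $C\kappa(2B)(B/\varepsilon)^2$. Small values of $\delta$ give exact exponents, as the next theorem shows.

**THEOREM 2.2.** *Let $\Omega=R^d$ and $c_0(y)=-a^2|y|^2/2$ with $a>0$. Put*

$$S=d\log\Big(1+\frac{2B}{ad}\Big).$$

*For $0<\delta<1$ and $0<\varepsilon\le\delta B/4$,*

$$(1-\delta)S-3\sqrt{S/\delta}-\log\frac{32}{\delta}\ \le\ \log\operatorname{comp}(B,\varepsilon)\ \le\ (1+\delta)S+\frac2{\sqrt\delta}\log\frac{CB}{\delta^3\varepsilon}.$$

*The upper bound is achieved with a Gaussian trial function. In particular, $\log\operatorname{comp}(B,\varepsilon)\sim S$ along every sequence of parameters $(d,a,B,\varepsilon)$ with $S\to\infty$, $\varepsilon/B\to0$, and $\log(B/\varepsilon)=o(S)$.*

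The third theorem treats (1.1) for the bounded perturbations of the oscillator considered in [25]. Here $V$ may depend on time, and the end points are arbitrary.

**THEOREM 2.3.** *Let $c_0(y)=-a^2|y|^2/2$ on $R^d$ with $a\ge0$. Suppose that $BT\ge1$ and $0<\varepsilon\le1/20$, and put*

$$\tau=\min(T,1/a),\qquad \Sigma=d\log(1+B\tau/d).$$

(i) *There is an estimator $\eta\ge0$ with $E\eta=I_c$ and $\operatorname{Var}\eta\le\varepsilon^2I_c^2$ for every $V$, whose cost is at most*

$$e^{C(1+\Sigma)}(BT/\varepsilon)^2.$$

(ii) *Every algorithm, biased or not, that finds $I_c$ with relative error $\varepsilon$ has cost at least*

$$C^{-1}\max\{e^{\Sigma/C},\,(BT/\varepsilon)^2\}.$$

## 3. EXAMPLES

We shall use the following consequence of Jensen's inequality, valid for states $g$ and $\varphi>0$:

$$\langle g,\varphi\rangle^{-2}\le\exp\int g^2\log(g^2/\varphi^2). \tag{3.1}$$

EXAMPLE 1. Let $\Omega=(0,1)^d$, $c_0=0$, and $\varphi(y)=\prod_j\sqrt2\sin\pi y_j$. The Hessian of $-\log\varphi^2$ is at least $2\pi^2$. By the Bakry–Émery criterion [1], the integral in (3.1) is at most $2\mathcal E(g)/\pi^2$. Hence

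$$\operatorname{comp}(B,\varepsilon)\le Ce^{4B/\pi^2}(B/\varepsilon)^2$$

in every dimension. For the number of evaluations, this answers the question of [19], where $B=1$: the randomized problem has no curse of dimensionality.

EXAMPLE 2. For the oscillator in a fixed dimension, $e^S$ has the order $(B/a)^d$ as $B/a\to\infty$. For an extensive perturbation, $B=\beta ad$, it equals $(1+2\beta)^d$. Exponential growth with the size of the system is then unavoidable for every algorithm, and Theorem 2.2 identifies its rate. If $d$ increases with $B/a$ fixed, $e^S$ saturates at $e^{2B/a}$.

EXAMPLE 3. If $a>0$, then $\Sigma\le B/a$. Theorem 2.3 gives unbiased estimators of cost $e^{C(1+B/a)}(BT/\varepsilon)^2$, uniformly in the dimension and the end points. The order $T^2/\varepsilon^2$ is optimal. For $a=0$ the optimal cost is polynomial in $T$ in each fixed dimension, with a degree of order $d$. For $a=0$ and $d\ge BT$ it is exponential in $BT$, so no method removes the exponential growth.

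EXAMPLE 4. Theorem 2.1 and its proof also apply when $H_0$ is an irreducible symmetric matrix with nonpositive off-diagonal entries and $V$ is diagonal. A remark in Section 4 shows that quantum algorithms then need at least $C^{-1}\delta\,\kappa((1-\delta)B)^{1/2}$ queries, under the conditions of (2.5). Their advantage is therefore at most quadratic, apart from the change of argument in $\kappa$ and factors depending on $\delta$ and $\varepsilon/B$. Much larger separations are known for related tasks in which the off-diagonal part is also unknown [11, 12].

## 4. PROOFS OF THEOREMS 2.1 AND 2.2

We begin by showing that (2.3) costs only a constant factor.

**LEMMA 4.1.** *For every state $\varphi_0$ there is a state $\varphi$, bounded away from zero on compact sets and satisfying (2.3), such that $\kappa_\varphi(b)\le9\kappa_{\varphi_0}(b)$ for $b\le2B$.*

*Proof.* Let

$$R=B(H_0+B)^{-1}=\int_0^\infty Be^{-Bt}e^{-tH_0}\,dt,\qquad \varphi=R\varphi_0/\|R\varphi_0\|.$$

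The integral formula gives (2.3), and shows that $\varphi$ is positive and lower semicontinuous.

Let $g$ be a state with $\mathcal E(g)\le b$. Jensen's inequality for the spectral measure of $g$ gives $\|Rg\|\ge\langle g,Rg\rangle\ge B/(B+b)\ge1/3$. Reweighting this measure by a decreasing function does not increase its mean, so the state $Rg/\|Rg\|$ has energy at most $b$. Since $\|R\varphi_0\|\le1$,

$$\langle g,\varphi\rangle\ge\langle Rg,\varphi_0\rangle\ge\tfrac13\kappa_{\varphi_0}(b)^{-1/2}.\qquad∎$$

For the next two lemmas, fix a state $\varphi$ as in (2.3), and put

$$dq=\varphi^2dx,\qquad K^2=\kappa_\varphi((1+\delta)B),\qquad \theta=\frac{\sqrt\delta}3,\qquad r=\frac{1+\theta}{1-\theta}\in(1,2].$$

We assume $K<\infty$, and write $(\cdot,\cdot)$ for the inner product of $L^2(q)$.

The following estimate replaces pointwise domination. It combines a truncation with an inequality of Stroock–Varopoulos type (cf. [23]).

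**LEMMA 4.2.** *Let $\psi$ be a state with $e^{-tH_0}\psi\ge e^{-Bt}\psi$ for all $t>0$. Suppose that $f=\psi/\varphi$ is bounded. Then*

$$\int f^{r+1}dq\le m:=26K^{r-1}/\delta.$$

*Proof.* The operators $P_tF=\varphi^{-1}e^{-tH_0}(\varphi F)$ have positive kernels, symmetric with respect to $q$. They satisfy $P_t1\le e^{Bt}$ and $P_tf\ge e^{-Bt}f$.

Put $v=(f-K)_+$ and $G=v^{(r+1)/2}$. Then $P_tv\ge e^{-Bt}f-Ke^{Bt}$. Since $f=v+K$ where $v>0$,

$$(v^r,P_tv)\ge e^{-Bt}(G,G)-2K\sinh(Bt)\int v^rdq. \tag{4.1}$$

Comparison of power series gives $\cosh\theta z\le1-\theta^2+\theta^2\cosh z$. Take $z=\frac{r+1}2\log(\alpha/\beta)$ and note that $\theta=(r-1)/(r+1)$. It follows, by continuity for all $\alpha,\beta\ge0$, that

$$\frac{\alpha^r\beta+\alpha\beta^r}2\le(1-\theta^2)(\alpha\beta)^{(r+1)/2}+\theta^2\,\frac{\alpha^{r+1}+\beta^{r+1}}2.$$

Set $\alpha=v(x)$, $\beta=v(y)$, and integrate against the kernel of $P_t$:

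$$(v^r,P_tv)\le(1-\theta^2)(G,P_tG)+\theta^2e^{Bt}(G,G). \tag{4.2}$$

By the spectral theorem, $t^{-1}(G,G-P_tG)\to\mathcal E(\varphi G)$ as $t\to0$, whether or not the limit is finite. Thus (4.1) and (4.2) give

$$(1-\theta^2)\mathcal E(\varphi G)\le(1+\theta^2)B(G,G)+2BK\int v^rdq. \tag{4.3}$$

Next we bound the energy from below. Since $\int f^2dq=1$, we have $q(f>K)<K^{-2}$. If $G\ne0$, the Cauchy–Schwarz inequality yields $\langle\varphi G,\varphi\rangle^2<K^{-2}(G,G)$. By the definition of $K$,

$$\mathcal E(\varphi G)\ge(1+\delta)B(G,G).$$

This also holds if $G=0$. Moreover,

$$(1-\theta^2)(1+\delta)-(1+\theta^2)\ge\frac{2\delta}3,\qquad \int v^rdq\le\int_{f>K}f^rdq\le K^{r-2}.$$

Hence (4.3) implies $\int v^{r+1}dq\le3K^{r-1}/\delta$.

Finally, $f^{r+1}\le2K^{r-1}f^2$ where $f\le2K$, and $f^{r+1}\le8v^{r+1}$ elsewhere. Integration proves the assertion. ∎

By (2.1) and the Feynman–Kac formula, the children of a walker at $x$ form a Poisson process with intensity $M(x,dy)$, where

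$$MF=\varphi^{-1}e^{-(H_0+V-\lambda')/B}(\varphi F). \tag{4.4}$$

**LEMMA 4.3.** *Suppose that $\lambda(V)\le\lambda'-\varepsilon$. Then the population descending from one walker with law $q$ survives forever with probability at least*

$$\sigma:=K^{-2}\Big(\frac{\delta^3\varepsilon}{2\cdot10^5B}\Big)^{1/(r-1)}.$$

*Proof.* Choose a bounded open set $D$, with closure in $\Omega$, on which the lowest Dirichlet eigenvalue of $H_0+V$ satisfies $\lambda_D\le\lambda'-\varepsilon/2$. Let $\psi$ be a corresponding nonnegative normalized eigenfunction, extended by zero. Both $\psi$ and $f=\psi/\varphi$ are bounded. The kernel $p_t$ dominates the Dirichlet kernel of $H_0+V$ on $D$, and $\lambda_D\le B$. So Lemma 4.2 applies.

Let $M_D\le M$ be the operator (4.4) formed with this Dirichlet kernel. It is symmetric in $L^2(q)$, and

$$M_Df=\gamma f,\qquad \gamma=e^{(\lambda'-\lambda_D)/B}\ge e^{\varepsilon/(2B)}.$$

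Let $s_k(x)$ be the probability that a walker at $x$ has descendants in generation $k$. Then $s_0=1$ and $s_{k+1}=1-\exp(-Ms_k)$.

Fix $k$, and define $t>0$ by $t^{r-1}=(1-\gamma^{1-r})/(2m)$. Consider the sequence

$$z_0=t\gamma^{-k}f,\qquad u_j=1-e^{-z_j},\qquad z_{j+1}=M_Du_j.$$

By induction, $u_j\le s_j$ and $u_j\le z_j\le t\gamma^{j-k}f$. For $z\ge0$ and $1<r\le2$ we have $1-e^{-z}\ge z-z^r$. Consequently,

$$\gamma^{k-j-1}(z_{j+1},f)=\gamma^{k-j}(u_j,f)\ge\gamma^{k-j}(z_j,f)-t^rm\,\gamma^{-(r-1)(k-j)}.$$

Sum over $j=0,\dots,k$ and use $\gamma^k(z_0,f)=t$. This gives

$$(u_k,f)\ge t-\frac{t^rm}{1-\gamma^{1-r}}=\frac t2.$$

On the other hand, define $L$ by $L^{r-1}=4m$. Since $u_k\le\min(s_k,tf)$,

$$(u_k,f)\le L\int s_k\,dq+t\int_{f>L}f^2dq\le L\int s_k\,dq+\frac t4.$$

Therefore

$$\int s_k\,dq\ge\frac t{4L}=\frac14\Big(\frac{1-\gamma^{1-r}}{8m^2}\Big)^{1/(r-1)}.$$

Since $2\sqrt\delta/3\le r-1\le1$, we have $1-\gamma^{1-r}\ge\sqrt\delta\,\varepsilon/(6B)$. Insert the value of $m$ and let $k\to\infty$. ∎

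The lower bounds start from a standard observation, valid for both of our problems. Given an algorithm, let $\omega(A)$ be the expected number of its evaluation points in the Borel set $A$ when $V\equiv B$.

**LEMMA 4.4.** *If $\omega(A)<1/3$, then some number is an answer of the required accuracy both for $V\equiv B$ and for $V=B(1-1_A)$.*

*Proof.* Use the same random numbers for both inputs. With probability greater than $2/3$ the first run avoids $A$, and then the two runs coincide. Each run fails with probability at most $1/3$. So with positive probability they coincide and both succeed. ∎

*Proof of Theorem 2.1.* For (2.4) we may assume that $\kappa((1+\delta)B)$ is finite. By Lemma 4.1, choose $\varphi$ with $K^2\le10\kappa((1+\delta)B)$.

A *test at level $\lambda'$ with tolerance $\varepsilon$* starts $N=\lceil3/\sigma\rceil$ independent walkers with law $q$. It counts the walkers created and the evaluations made. As soon as the total exceeds $170NB/\varepsilon$, it stops and answers "low". If the population dies out first, it answers "high".

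If $\lambda(V)\le\lambda'-\varepsilon$, Lemma 4.3 shows that the answer is "low" except with probability $e^{-3}<1/10$.

If $\lambda(V)\ge\lambda'+\varepsilon$, generation $k$ has mean size $N(1,M^k1)\le Ne^{-k\varepsilon/B}$. Each walker causes at most $e^2$ evaluations on average. The expected count is thus at most

$$(1+e^2)N(1+B/\varepsilon)\le17NB/\varepsilon,$$

and the answer is "high" except with probability $1/10$.

Since $1+1/(r-1)=\frac12+\frac3{2\sqrt\delta}\le2/\sqrt\delta$, the cost of one test has a bound of the form (2.4).

Now start from the interval $[0,B]$. At stage $j=0,1,\dots$ the current interval has length $\ell_j=(2/3)^jB$. Test its midpoint with tolerance $\ell_j/6$, and retain the lower or the upper two thirds according to the answer. Stop at the first $J$ with $\ell_J\le2\varepsilon$, and return the midpoint.

At stage $j$ use the majority of $C(J-j)$ tests, so that the probability of losing $\lambda(V)$ is at most $4^{j-J}$. The total failure probability is below $1/3$. The cost bound for a test at stage $j$ is at most $(4/9)^{J-1-j}$ times the bound at the last stage, where the tolerance exceeds $\varepsilon/3$. Summation proves (2.4).

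For (2.5), take an algorithm of cost at most $n$, where $0<n<\infty$. The measure $\omega$ has mass at most $n$. By the Lebesgue decomposition, there are a state $\varphi$ and a Lebesgue null Borel set $O$ such that $\omega\le n\varphi^2dx$ outside $O$.

For any state $g$, the set $A=\{g^2>4n\varphi^2\}\setminus O$ satisfies $\omega(A)\le1/4$. Lemma 4.4 gives $\lambda(B(1-1_A))\ge B-2\varepsilon$. By the variational principle,

$$\mathcal E(g)+B\int_{g^2\le4n\varphi^2}g^2\ \ge\ B-2\varepsilon\qquad\text{for every state }g. \tag{4.5}$$

If $\mathcal E(g)\le(1-\delta)B$, the integral is at least $\delta/2$. Then $\langle g,\varphi\rangle\ge\delta/(4\sqrt n)$. Hence $\kappa((1-\delta)B)\le16n/\delta^2$. ∎

*Remark.* In Example 4, consider a quantum algorithm with $n$ queries. Let $\omega(A)$ be the sum over the queries of the squared amplitudes on $A$ when $V\equiv B$. By the hybrid argument [2], changing $V$ on $A$ moves the final state by at most $2\sqrt{n\,\omega(A)}$. Thus Lemma 4.4 holds for the measure $12n\,\omega$, whose mass is at most $12n^2$. The preceding proof gives $12n^2\ge\delta^2\kappa((1-\delta)B)/16$.

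The number $S$ in Theorem 2.2 is familiar from quantum communication. It is the capacity of a position measurement under an energy constraint [7, 13]. The Gaussian ensemble and the entropy estimate in the next proof come from that subject.

*Proof of Theorem 2.2.* Put $\nu=1+2B/(ad)$, and let $\varphi^2$ be the centered Gaussian density with variance $\nu/(2a)$ in each coordinate. Differentiation gives $H_0\varphi\ge-(B/\nu)\varphi$, which implies (2.3).

The logarithmic Sobolev inequality [17, Theorem 8.14] states that, for $\|g\|=1$ and $\alpha>0$,

$$\int g^2\log g^2\le\frac{\alpha^2}\pi\int|\nabla g|^2-d(1+\log\alpha).$$

Take $\alpha^2=\pi/(a\nu)$, and use $-\log\varphi^2=\frac d2\log(\pi\nu/a)+a|y|^2/\nu$. The result is

$$\int g^2\log(g^2/\varphi^2)\le S+\frac{2(\mathcal E(g)-B)}{a\nu}.$$

Since $2B/(a\nu)=d(1-1/\nu)\le S$, inequality (3.1) gives $\kappa_\varphi((1+\delta)B)\le e^{(1+\delta)S}$. The proof of (2.4), with this $\varphi$, yields the upper bound.

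For the lower bound, put $\nu=1+2(1-\delta)B/(ad)$ instead. By concavity, $(1-\delta)S\le d\log\nu\le S$.

Let $g_z^2$ be the Gaussian density with mean $z$ and coordinate variance $1/(2a\nu)$. Let $\zeta$ be centered Gaussian with coordinate variance $(\nu-1/\nu)/(2a)$, and draw $Y$ from $g_\zeta^2$. The density $\rho$ of $Y$ is centered Gaussian with coordinate variance $\nu/(2a)$. We have

$$E\,\mathcal E(g_\zeta)=\frac{ad\nu}4+\frac{ad\nu}4-\frac{ad}2=(1-\delta)B.$$

Let $n$ and $\varphi$ now be as in (4.5). Averaging that inequality over $\zeta$ gives

$$P\{g_\zeta(Y)^2\le4n\varphi(Y)^2\}\ge\delta/2.$$

By Markov's inequality, $\varphi(Y)^2\le8\rho(Y)/\delta$ except with probability $\delta/8$. Furthermore,

$$\log\frac{g_\zeta(Y)^2}{\rho(Y)}=d\log\nu+\frac12\sum_{j=1}^d(U_j^2-W_j^2),$$

where the $(U_j,W_j)$ are independent pairs of standard normal variables with correlation $1/\nu$. This logarithm has variance $d(1-\nu^{-2})\le2S$. By Chebyshev's inequality, it is at least $(1-\delta)S-3\sqrt{S/\delta}$ except with probability $2\delta/9$.

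Since $1/8+2/9<1/2$, the three events intersect. On their intersection the logarithm is at most $\log(32n/\delta)$, which proves the lower bound. The asymptotic statement follows by letting $\delta$ tend to zero slowly enough. ∎

## 5. FURTHER RESULTS ON MULTI-STEP ESTIMATORS; PROOF OF THEOREM 2.3

Let $X$ be the oscillator bridge and $\mu$ its law. Put

$$Z(s,t)=E\,e^{-\int_s^tV(u,X_u)du},\qquad Q_{s,t}F(x)=E\big[e^{-\int_s^tV(u,X_u)du}F(X_t)\mid X_s=x\big].$$

Then $I_c=I_{c_0}Z$, where $Z=Z(0,T)$ and $I_{c_0}$ is known. It suffices to estimate $Z$. Let $E_V$ denote expectation under the probability measure $\mu_V=Z^{-1}e^{-\int_0^TV}\mu$.

Subtracting the mean path of $X$ maps the class of perturbations onto itself. We may therefore assume that both end points are $0$. The coordinates of $X$ are then independent centered Gaussian processes with covariance

$$\frac{\sinh(as)\sinh(a(T-t))}{a\sinh(aT)},\qquad s\le t,$$

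interpreted as a limit when $a=0$. Their variances are at most $\min(1/(2a),T/4)\le\tau/2$. Their correlations are at most $e^{-a(t-s)}$.

Put $\ell=2\tau$ and $b=B\ell$. Two times in $[0,T]$ can satisfy $t-s\ge\ell$ only if $\tau=1/a$, and then the correlation is below $1/3$. For such times, the hypercontractive inequality of Nelson [18] and its reverse form due to Borell [4] give

$$\|E[G(X_t)\mid X_s]\|_4\le\|G\|_{4/3},\qquad E\,F(X_s)G(X_t)\ge\|F\|_{2/3}\|G\|_{2/3} \tag{5.1}$$

for $F,G\ge0$. Norms refer to the law of $X$ at the appropriate time. Both inequalities are trivial if $s=0$ or $t=T$.

Our first proposition says that the perturbed path behaves, up to constants, like a sequence of independent blocks.

**PROPOSITION 5.1.** *For $0\le s\le t\le u\le T$:*

(i) $\|Q_{s,t}1\|_4\le e^{3b/2}Z(s,t)$;

(ii) $Z(s,t)Z(t,u)\le e^{3b}Z(s,u)$.

*If $s_1<\dots<s_k$ have successive distances at least $\ell$, and $F_i\ge0$, then*

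(iii) $E_V\prod_iF_i(X_{s_i})\le\prod_i\big(e^{6b}\|F_i\|_4\big)$.

*Proof.* For $F\ge0$, (5.1) and Hölder's inequality give

$$\|Q_{s,s+\ell}F\|_4\le\|F\|_1^{2/3}\|F\|_4^{1/3},\qquad \|Q_{s,s+\ell}F\|_1\ge e^{-b}\|F\|_1. \tag{5.2}$$

(i) The ratio $R=\|Q_{s,t}1\|_4/Z(s,t)$ is at most $e^b$ when $t-s\le\ell$. By (5.2), decreasing $s$ by $\ell$ replaces it by at most $e^bR^{1/3}$. So it never exceeds $e^{3b/2}$. By time reversal, the same bound holds for $\alpha_{s,t}=E[e^{-\int_s^tV}\mid X_t]$.

(ii) If $u-t\le\ell$, then $Z(s,u)\ge e^{-b}Z(s,t)$, which suffices. Otherwise use $\|F\|_1\le\|F\|_{2/3}^{3/5}\|F\|_4^{2/5}$. It shows that the functions in (i) satisfy $\|F\|_{2/3}\ge e^{-b}\|F\|_1$. By the Markov property and (5.1),

$$Z(s,u)\ge e^{-b}E\big[\alpha_{s,t}\cdot Q_{t+\ell,u}1(X_{t+\ell})\big]\ge e^{-3b}Z(s,t)Z(t+\ell,u).$$

Finally, $Z(t+\ell,u)\ge Z(t,u)$.

(iii) We first show that

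$$\|Q_{s,t}F\|_4\le e^{3b}Z(s,t)\|F\|_2\qquad\text{for }t-s\ge\ell. \tag{5.3}$$

Let $\|F\|_2=1$ and $R(s)=\|Q_{s,t}F\|_4/Z(s,t)$. For $\ell\le t-s\le2\ell$, (5.1) gives $R(s)\le e^{2b}$. For every $s$,

$$\|Q_{s,t}F\|_1\le\|\alpha_{s,t}\|_2\le e^{3b/2}Z(s,t).$$

Thus (5.2) yields $R(s)\le e^{2b}R(s+\ell)^{1/3}$ when $t-s>2\ell$. Induction proves (5.3).

By the Markov property,

$$Z\,E_V\prod_iF_i(X_{s_i})=E\Big[\alpha_{0,s_1}\,F_1\,Q_{s_1,s_2}\big(F_2\cdots Q_{s_{k-1},s_k}(F_k\,Q_{s_k,T}1)\big)\Big].$$

Work outwards, using (i) at the two ends, (5.3) in between, and $\|F_iG\|_2\le\|F_i\|_4\|G\|_4$. The right side is at most

$$e^{3bk}\,Z(0,s_1)Z(s_1,s_2)\cdots Z(s_k,T)\prod_i\|F_i\|_4.$$

Applying (ii) $k$ times completes the proof. ∎

In high dimension we combine (2.1) with resampling, as in [10]. The expansion of the second moment follows [8].

**PROPOSITION 5.2.** *There is a nonnegative unbiased estimator $\hat Z$ of $Z$ with $E\hat Z^2\le eZ^2$ and cost at most $e^{C(1+B\tau)}(BT)^2$.*

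*Proof.* Put $h_0=\max(\ell,1/B)$, $n=\max(1,\lfloor T/h_0\rfloor)$, $h=T/n$, and $t_j=jh$. Then $n\le BT$ and $Bh\le2+2b$. Also $h\ge\ell$ unless $n=1$.

Define random measures $\eta_j$, starting with the unit mass $\eta_0$ at the origin. Given $\eta_j\neq0$, draw $N$ independent points from $\eta_j/\eta_j(1)$. Move each by the transition law of $X$ from $t_j$ to $t_{j+1}$, obtaining points $y_i$. Compute the estimator $\xi_i$ of (2.1) for each step, and set

$$\eta_{j+1}=\frac{\eta_j(1)}N\sum_{i=1}^N\xi_i\delta_{y_i}.$$

If $\eta_j=0$, set $\eta_{j+1}=0$. Let $\hat Z=\eta_n(1)$.

Write $Q=Q_{t_j,t_{j+1}}$. The conditional mean of $\eta_{j+1}(F)$ is $\eta_j(QF)$, so $\hat Z$ is unbiased. Since $\xi_i^2\le\xi_i$, for $F,G\ge0$ we have

$$E[\eta_{j+1}(F)\eta_{j+1}(G)\mid\eta_j]\le\eta_j(QF)\eta_j(QG)+N^{-1}\eta_j(1)\,\eta_j(Q(FG)).$$

Iterate this backwards from $F=G=1$. A term of the expansion is specified by the right end points $s_1<\dots<s_k$ of the steps at which the second summand is chosen. It equals $Z^2$ if $k=0$, and otherwise

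$$N^{-k}\,Z(0,s_1-h)\,Z\,E_V\prod_{i=1}^kQ_{s_i,\,s_{i+1}-h}1(X_{s_i}),\qquad s_{k+1}:=T+h.$$

Use Proposition 5.1(iii) and (i), then $Z(s,t-h)\le e^{Bh}Z(s,t)$, and then (ii). The term is at most $Z^2(e^{11b+Bh}/N)^k$. Hence

$$E\hat Z^2\le Z^2\big(1+e^{11b+Bh}/N\big)^n.$$

Take $N=\lceil ne^{11b+Bh}\rceil$. The cost is at most $NBT$. ∎

In low dimension the factor $e^{CB\tau}$ is too large. We then spread points over the accessible region and sum over the paths through them. This is a thinned version of a stochastic mesh (cf. [6]).

**PROPOSITION 5.3.** *If $d<B\tau$, there is a nonnegative unbiased estimator $\hat Z$ of $Z$ with $E\hat Z^2\le eZ^2$ and cost at most $e^{C\Sigma}(BT)^2$.*

*Proof.* Put $n=\lceil BT/d\rceil\ge2$, $h=T/n$, $t_j=jh$, and $m=\lceil\ell/h\rceil$. Then

$$d/2\le Bh\le d,\qquad ah\le1,\qquad b/m\le d,\qquad m\le5B\tau/d.$$

Let $\rho$ be the centered Gaussian density with coordinate variance $v=4m\tau$. For $J\subset\{1,\dots,n-1\}$, let $p_J$ be the density of $(X_{t_j})_{j\in J}$ under $\mu_V$. We claim that

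$$\chi_J:=\int\frac{p_J(y)^2}{\prod_{j\in J}\rho(y_j)}\,dy\le A^{|J|},\qquad A=(4e^8m)^d. \tag{5.4}$$

Let $p$ be the density of all the inner grid values under $\mu$. Their density under $\mu_V$ is

$$Z^{-1}p(y)\prod_{j=1}^ng_j(y_{j-1},y_j),\qquad y_0=y_n=0,$$

where $g_j\in[e^{-d},1]$ is the mean of (2.1) for the $j$th step.

Under $\mu$, one grid value given all the others is Gaussian with coordinate variance $\tanh(ah)/(2a)\ge h/3$. Under $\mu_V$ its conditional density is therefore at most $e^{2d}(3/(2\pi h))^{d/2}$. Conditioning on fewer values preserves this bound. By the chain rule,

$$p_J\le\big(e^{2d}(3/(2\pi h))^{d/2}\big)^{|J|}. \tag{5.5}$$

Since the coordinates of $X_s$ have variance at most $\tau/2$, a Gaussian integration gives $\|\rho(X_s)^{-m}\|_4^{1/m}\le(4\pi v)^{d/2}$. Split $J$ into its residue classes modulo $m$. Apply Hölder's inequality over the $m$ classes, and Proposition 5.1(iii) within each class:

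$$E_V\prod_{j\in J}\rho(X_{t_j})^{-1}\le\big(e^{6d}(4\pi v)^{d/2}\big)^{|J|}. \tag{5.6}$$

The product of the bounds (5.5) and (5.6) bounds $\chi_J$. As $6v/h\le12m^2$, this proves (5.4).

Now put $N=\lceil2ne^{2d}A\rceil$ and $\vartheta=2e^dA/N\le1$. At each inner time draw $N$ independent nodes from $\rho$. At times $0$ and $T$ place a single node at the origin. Join all pairs of nodes in adjacent layers.

Given the nodes, assign independent weights to the edges. An edge meeting an end point receives its estimator $\xi$. Every other edge receives $\xi/\vartheta$ with probability $\vartheta$, and otherwise receives $0$ without any evaluation. Define

$$\hat Z=N^{1-n}\sum_{\text{paths}}\frac{p(y_1,\dots,y_{n-1})}{\prod_j\rho(y_j)}\prod_{\text{edges of the path}}\text{weight}.$$

Each summand has mean $Z$, so $\hat Z$ is unbiased. Since $p$ factorizes, the sum can be computed layer by layer.

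Consider two paths that share exactly the inner nodes in the layers $J$. Such pairs form at most the fraction $N^{-|J|}$ of all pairs. If the edge weights were replaced by their conditional means, the product of the two summands would have mean $Z^2\chi_J$. We have $E\xi^2\le g_j\le e^dg_j^2$. So each shared inner edge adds a factor at most $e^d/\vartheta$, and each shared end edge a factor at most $e^d$.

Thus each maximal run of $k$ consecutive elements of $J$ contributes a factor at most

$$e^{2d}(A/N)^k(e^d/\vartheta)^{k-1}\le2^{-k}/n.$$

The set $J$ is determined by the starting points and lengths of its runs. Summation gives

$$E\hat Z^2\le Z^2(1+1/n)^n\le eZ^2.$$

Each time step evaluates on average at most $N^2\vartheta=2e^dAN$ edges. The cost is therefore at most $2e^dAN\cdot BT$. It remains to note that $n\le2BT$, $\Sigma\ge d\log2$, and $A\le e^{C\Sigma}$. ∎

*Proof of Theorem 2.3.* (i) If $d\ge B\tau$, then $\Sigma\ge B\tau\log2$, and we use Proposition 5.2. Otherwise we use Proposition 5.3. Average $\lceil2/\varepsilon^2\rceil$ independent copies and multiply by $I_{c_0}$.

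(ii) The bound of order $(BT/\varepsilon)^2$ is the classical one for estimating a mean. Let $V$ depend on time only, so that $Z=\exp(-\int V)$. On many equal subintervals give it independent values $B$ or $0$, where $B$ has probability $\frac12\pm3\varepsilon/(BT)$. Relative accuracy $\varepsilon$ determines $\int V$ within $2\varepsilon$. When the subintervals are fine enough, the algorithm therefore identifies the sign with probability at least $0.65$. This requires $C^{-1}(BT/\varepsilon)^2$ observations on average.

For the other bound we construct many disjoint regions, each of which the path can occupy at a small cost in entropy. Put

$$\nu=1+\frac{B\tau}{8d},\qquad a'=a+\frac B{8d},\qquad u=\frac d{72}\log\nu.$$

Then $\Sigma/576\le u\le B\tau/576$.

Let $\mu'$ be the centered bridge of frequency $a'$. Its coordinate variances are at most both $\tau/2$ and $\tau/(2(\nu-1))$, and hence at most $\tau/\nu$. The normalizing constant of the bridge of frequency $a$ is $(aT/\sinh aT)^{d/2}$. Since the derivative of $\log(\sinh x/x)$ is at most one, the relative entropy satisfies

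$$H(\mu'\,|\,\mu)\le\frac d2(a'-a)T=\frac{BT}{16}.$$

Put $\Delta^2=8u\tau/\nu$. By comparison of volumes, a maximal $\Delta$-separated subset of the centered ball of radius $\Delta e^{u/d}$ has at least $e^u$ points. Choose $N=\lfloor e^u\rfloor$ of them, $z_1,\dots,z_N$. Then $|z_j|^2\le8u\tau$.

Let $A_j$ be the set of points strictly nearer to $z_j$ than to the other chosen points. These sets are disjoint. For every $s$, the Gaussian tail bound gives

$$\mu'\{z_j+X_s\notin A_j\}\le\tfrac12Ne^{-\Delta^2\nu/(8\tau)}\le\tfrac12.$$

Let $\mu_j$ be the translate of $\mu'$ by the path

$$\zeta_j(s)=z_j\min\{1,\,4s/\tau,\,4(T-s)/\tau\}.$$

Since $\mu'$ is centered, the Cameron–Martin formula gives

$$H(\mu_j\,|\,\mu)=H(\mu'\,|\,\mu)+\frac12\int_0^T\big(|\zeta_j'|^2+a^2|\zeta_j|^2\big)ds\le\frac{BT}{16}+\frac{9T|z_j|^2}{2\tau^2}\le\frac{BT}8.$$

We have $\zeta_j=z_j$ during a time at least $T/2$. Under $\mu_j$ the expected time spent in $A_j$ is thus at least $T/4$. For $V=B(1-1_{A_j})$, Jensen's inequality now yields

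$$Z\ge\exp\big(-BT+BT/4-H(\mu_j\,|\,\mu)\big)\ge e^{1/8}e^{-BT}.$$

For $V\equiv B$ we have $Z=e^{-BT}$. Since $e^{1/8}>(1+\varepsilon)/(1-\varepsilon)$, no answer is accurate for both inputs. Lemma 4.4 gives $\omega([0,T]\times A_j)\ge1/3$ for every $j$. The cost is at least $N/3\ge e^{\Sigma/576}/6$. ∎

## 6. COMMENTS AND OUTLOOK

Importance sampling usually aims at a trial function resembling one ground state. For an unknown bounded perturbation, (2.2) gives the appropriate rule: maximize the smallest overlap with the nonnegative states of low energy. For the oscillator, multiplying the variance of the unperturbed ground state by $1+2B/(ad)$ achieves the optimal exponent. The proof of (2.5) explains why no other method escapes this rule, since its own evaluation points form such a trial function.

The results concern the number of evaluations in the worst case over bounded perturbations. Smoothness, convexity, or locality of $V$ may reduce that number. For a general $H_0$ we have not estimated the work needed to find $\varphi$ or to sample the reference bridges; for the oscillator these objects are Gaussian. The energy estimate has no time-step error, but it is not claimed to be unbiased. The constants have not been optimized, and no numerical experiments are reported.

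Three questions remain open. The first is whether the second factor in (2.4) can be made polynomial in $1/\delta$ and $B/\varepsilon$. The second is the exact constant in the exponent of Theorem 2.3. The third is whether the integration problem for an arbitrary reference system has a characterization comparable to Theorem 2.1.
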